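# A local convergence threshold for asynchronous nonlinear multisplitting methods with ordered messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Szyld and Xu proved that asynchronous nonlinear multisplitting methods converge locally if $\rho(|P|)<1$, where $P$ is the Jacobian of the iteration. This condition is weakened here to $\lambda<1$, for a new radius $\lambda$, provided that each processor uses its own current value and never returns to an older message. Delays may be unbounded. If $\lambda>1$, the iteration is unstable under irreducibility and nonsingularity assumptions. A bound on $\lambda$ by linear matrix inequalities gives examples which converge for all ordered delays but diverge when messages are reordered.

**Keywords:** nonlinear multisplittings, asynchronous iterations, ordered messages, truncated variation

**AMS subject classification:** 65H10, 65Y05

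## 1. Introduction

We wish to solve, on a parallel computer, a system

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n. \tag{1}$$

Multisplittings were introduced for linear systems by O'Leary and White [18], and carried over to (1) by Frommer [11]. Szyld and Xu [22] removed the synchronization from Frommer's method. Their main result [22, theorem 4.3] states that a zero of $F$ attracts the asynchronous method, and its Newton variant, if

$$\rho(|P|)<1, \tag{2}$$

where $P$ is the Jacobian of the iteration map at that zero.

Condition (2) goes back to Chazan and Miranker [6], who showed that it is necessary for linear iterations in which every scalar variable has its own delay; see also [21]. For blocks of variables and unbounded delays, the general tools are contraction in a block maximum norm [1,9,10] and nested boxes [4]. See [12] for a survey and [23] for a Lyapunov theory. Analyses in Euclidean norms, such as the recent one in [5], usually bound the delays.

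Contraction and box conditions guarantee convergence even if a processor replaces a received value by an older one. This does not happen in the computational model of [22] when channels preserve order, or when outdated messages are discarded. Ordered delays appear in [16,17]; see the discussion in [8]. To our knowledge, the convergence threshold for such delays has not been determined.

We define a number $\lambda$ from the linearization. It is defined whenever each linearized processor, running alone, converges, and this holds under (2). We prove the following.

- If $\lambda<1$, the method converges locally for all ordered schedules, with unbounded delays. If $\lambda>1$, the Jacobian of $F$ is nonsingular, and the multisplitting is irreducible, then the method is unstable (theorem 4.3).
- Condition (2), or contraction of $P$ in any block maximum norm, implies $\lambda<1$ (lemma 4.4).
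- Euclidean estimates bound $\lambda$ up to a factor $O(\log d)$, where $d$ is the number of neighbors of a processor (theorem 5.2). This order is optimal.
- There are linear problems with $\lambda<1$ and $\rho(|P|)$ of order $\sqrt d/\log d$ which diverge when messages are reordered (section 6). No theorem valid for all the schedules of [22] can cover them.

For the Newton variant we need a Lipschitz assumption which is not made in [22]. The case $\lambda=1$, and the reducible or singular case with $\lambda>1$, are not decided.

Sections 2 and 3 describe the methods and define $\lambda$. Section 4 contains the main theorem, section 5 the Euclidean bound, and section 6 the examples.

## 2. Nonlinear multisplitting methods

**Definition 2.1** [11]. A nonlinear multisplitting of $F$ consists of maps $\widehat F_l(x,y)$ with $\widehat F_l(x,x)=F(x)$, and nonnegative diagonal matrices $E_l$ with $\sum_l E_l=I$, for $l=1,\dots,L$.

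Throughout we make the assumptions of [22]: $F(x^*)=0$, each $\widehat F_l$ is continuously differentiable near $(x^*,x^*)$, and $M_l=\partial_2\widehat F_l(x^*,x^*)$ is nonsingular. Put

$$H_l=I-M_l^{-1}F'(x^*),\qquad G_l=E_lH_l .$$

The matrix $P$ in (2) has the blocks $P_{lj}=H_lE_j$. Vector norms are Euclidean unless otherwise stated.

In the asynchronous nonlinear multisplitting (ANM) method, processor $l$ applies the map $T_l$ defined near $x^*$ by $\widehat F_l(x,T_l(x))=0$ and $T_l(x^*)=x^*$. In the ANM–Newton method it applies

$$T_l(x)=x-M_l(x)^{-1}F(x),\qquad M_l(x)=\partial_2\widehat F_l(x,x).$$

For the latter method we assume that $M_l(x)$ is Lipschitz continuous near $x^*$.

In both cases, for every $\varepsilon>0$ there is a $\delta>0$ such that

$$\|T_l(x)-T_l(y)-H_l(x-y)\|\le\varepsilon\|x-y\|\qquad\text{if }\|x-x^*\|,\|y-x^*\|\le\delta. \tag{3}$$

For the ANM method this follows from the implicit function theorem. For the ANM–Newton method it follows from $F(x^*)=0$ and

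$$T_l(x)-T_l(y)=x-y-M_l(x)^{-1}\bigl(F(x)-F(y)\bigr)-\bigl(M_l(x)^{-1}-M_l(y)^{-1}\bigr)F(y).$$

## 3. Asynchronous methods with ordered messages

Each processor repeatedly combines its own vector with those received from the others, applies $T_l$, and sends out the result. As in [22], this is written as

$$x_l^k=\begin{cases}T_l\Bigl(\sum_{j=1}^L E_jx_j^{r(j,k)}\Bigr),&l\in J_k,\\ x_l^{k-1},&l\notin J_k,\end{cases} \tag{4}$$

where (i) $0\le r(j,k)\le k-1$, (ii) $r(j,k)\to\infty$ as $k\to\infty$, and (iii) each $l$ belongs to infinitely many $J_k$.

**Definition 3.1.** A schedule satisfying (i)–(iii) is *ordered* if

(iv) $r(l,k)=k-1$ whenever $l\in J_k$, and

(v) $r(j,k)\le r(j,k')$ for all $j$, whenever $k<k'$ and $J_k\cap J_{k'}\ne\emptyset$.

Thus a processor may skip messages or reuse them, but it never goes back to an earlier one.

We measure progress in macro-iterations [8,16]. Let $k_0=0$, and let $k_{m+1}$ be the first index such that every processor has made an update in $(k_m,k_{m+1}]$ using only indices $r(j,k)\ge k_m$. By (v), its later updates also use only such indices.

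We need a measure of a sequence which does not increase when terms are skipped or repeated. A *sampling* is a nondecreasing map $s:\mathbb N_0\to\mathbb N_0$ with $s(0)=0$. For a finite or infinite sequence $Z$ in a normed space, $a\ge0$ and $1<p<\infty$, put

$$\tau_a(Z)=\sup_{t_0<\dots<t_N}\sum_{i=1}^N\bigl(\|Z(t_i)-Z(t_{i-1})\|-a\bigr)_+,\qquad [Z]_p^p=p(p-1)\int_0^\infty a^{p-2}\tau_a(Z)\,da .$$

Here $\tau_a$ is Łochowski's truncated variation [14,15]. The seminorm $[\,\cdot\,]_p$ is a form of the real interpolation norm between sequences of bounded variation and bounded sequences [3,19].

Let $\nu_a(Z)$ be the supremum of all $N$ for which there are $t_1<t_1'\le t_2<\dots\le t_N<t_N'$ with $\|Z(t_i')-Z(t_i)\|\ge a$. We say that $Z$ *jumps* at $t$ if $Z(t)\neq Z(t-1)$.

**Lemma 3.2.**

(a) Suppose that $\|Z(t)-Z(t')\|\le\sum_i\|Z_i(t)-Z_i(t')\|$ for all $t,t'$, with at most countably many terms. Then $\tau_a(Z)\le\sum_i\tau_{a_i}(Z_i)$ whenever $\sum_i a_i\le a$, and $[Z]_p\le\sum_i[Z_i]_p$.

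(b) We have $[cZ]_p=|c|[Z]_p$, and $[Z\circ s]_p\le[Z]_p$ for every sampling $s$. Every increment of $Z$ has norm at most $[Z]_p$. If $Z$ has a single jump $v$, then $[Z]_p=\|v\|$.

(c) The quantity $[Z]_p^p$ is superadditive over index intervals with a common endpoint.

(d) For $b>a$ we have $(b-a)\nu_b(Z)\le\tau_a(Z)\le\int_a^\infty\nu_u(Z)\,du$.

*Proof.* The first claim follows from the subadditivity of $(\cdot)_+$. Homogeneity follows from $\tau_a(cZ)=|c|\tau_{a/|c|}(Z)$. Omit the constant $Z_i$ and take $a_i=\alpha_ia$ with $\sum\alpha_i=1$. Then $[Z]_p^p\le\sum_i\alpha_i^{1-p}[Z_i]_p^p$, and choosing $\alpha_i$ proportional to $[Z_i]_p$ proves (a). The rest follows from the definitions and the identity $u^p=p(p-1)\int_0^\infty a^{p-2}(u-a)_+\,da$. □

We also use a standard dyadic decomposition. Let $Z(0)=0$ and $m\in\mathbb Z$. Put $Z^m(0)=0$. Put $Z^m(t)=Z(t)$ if $\|Z(t)-Z^m(t-1)\|\ge2^m$, and $Z^m(t)=Z^m(t-1)$ otherwise. Then $\|Z(t)-Z^m(t)\|<2^m$, and pointwise

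$$Z=\sum_{m\in\mathbb Z}D^m,\qquad D^m=Z^m-Z^{m+1}. \tag{5}$$

The sequence $D^m$ jumps only when $Z^m$ or $Z^{m+1}$ does. Its new value has norm less than $2^{m+1}$ in the first case, and less than $2^m$ in the second.

Let $n_m$ be the number of jumps of $Z^m$. These jumps are increments of $Z$, of norm at least $2^m$, over nonoverlapping intervals. Therefore

$$\tau_0(Z^m)\le2\tau_{2^{m-1}}(Z),\qquad \sum_m2^{mp}n_m\le C_p[Z]_p^p,\qquad C_2=3. \tag{6}$$

The second inequality is obtained by using $\tau_a(Z)\ge(2^m-a)n_m$ on $2^m/3\le a\le2^{m+1}/3$.

We can now define $\lambda$. Assume that

$$\rho(G_l)<1,\qquad l=1,\dots,L. \tag{7}$$

This says that a linearized processor converges if it receives no new messages. By lemma 4.4 below, (2) implies (7).

A *tuple* $X=(X_1,\dots,X_L)$ consists of sequences $X_j:\mathbb N_0\to\mathbb R^n$ with $X_j(0)=0$. Put

$$\|X\|_p=\Bigl(\sum_j[X_j]_p^p\Bigr)^{1/p},\qquad \|X\|_\infty=\sup_{j,t}\|X_j(t)\|\le\|X\|_p .$$

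Samplings $s_{lj}$, $j\ne l$, define a linear map $Y=\Psi X$, called a *sweep*, by

$$Y_l(0)=0,\qquad Y_l(t)=G_l\Bigl(Y_l(t-1)+\sum_{j\ne l}X_j(s_{lj}(t))\Bigr). \tag{8}$$

Equivalently,

$$Y_l(t)=\sum_{i\ge0}G_l^{i+1}\sum_{j\ne l}X_j\bigl(s_{lj}((t-i)_+)\bigr). \tag{9}$$

By (7) and lemma 3.2, there is a $B\ge1$ such that no sweep increases $\|X\|_p$, $\|X\|_\infty$ or $\max_j\tau_0(X_j)$ by more than the factor $B$.

**Definition 3.3.** Let $\mathcal S_k$ be the set of products of $k$ sweeps. The *variation radius* is

$$\lambda=\inf_{1<p<\infty}\lambda_p,\qquad \lambda_p=\lim_{k\to\infty}\Bigl(\sup_{\Phi\in\mathcal S_k}\|\Phi\|_p\Bigr)^{1/k}.$$

Each $\lambda_p$ is a joint spectral radius in the sense of Rota and Strang [20], and the limit exists by submultiplicativity. The choice of norms on $\mathbb R^n$ does not affect it. After one sweep $X_j$ has values in $\operatorname{range}G_j\subseteq\operatorname{range}E_j$, so it suffices to consider such tuples.

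## 4. Local convergence

Let $\mathcal K_j=\bigcap_{l\ne j}\ker G_l$. These are the changes at processor $j$ which, to first order, no other processor sees. Let $\Pi_j$ be the orthogonal projector onto $\mathcal K_j^\perp$. The result of a sweep depends on $X_j$ only through $\Pi_jX_j$.

Let $\mathcal W_{lj}$ be the set of products $G_{i_m}\cdots G_{i_1}$ with $m\ge1$, $i_1\ne j$ and $i_m=l$.

**Definition 4.1.** The multisplitting is *irreducible* at $x^*$ if, for all $j,l$ and all $v\in\operatorname{range}E_j\setminus\mathcal K_j$,

$$\operatorname{range}G_l\subseteq\mathcal K_l+\operatorname{span}\{Wv:W\in\mathcal W_{lj}\}.$$

This holds, in particular, if $G_1,\dots,G_L$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^n$. Indeed, the vectors $Wv$ with $W\in\bigcup_i\mathcal W_{ij}$ then span $\mathbb R^n$, and we apply $G_l$.

Let $X^{j,v}$ be the tuple with $X_j(t)=v$ for $t\ge1$, and all other entries zero. Since $\|\Phi X^{j,v}\|_\infty\le\|\Phi\|_p\|v\|$ for every $p$, the response to this single jump grows at most at the rate $\lambda$. The following lemma shows that this rate is exact in the irreducible case. Its proof uses an extremal norm as in [20] and Marcinkiewicz's interpolation argument [2].

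**Lemma 4.2.** Assume (7) and irreducibility, and let $0<\kappa<\lambda$. Then for every $j$ and every $v\in\operatorname{range}E_j\setminus\mathcal K_j$,

$$\sup_{k\ge1}\ \sup_{\Phi\in\mathcal S_k}\kappa^{-k}\|\Phi X^{j,v}\|_\infty=\infty .$$

*Proof.* Define the possibly infinite seminorm

$$\|X\|_*=\sup_{k\ge1}\sup_{\Phi\in\mathcal S_k}\kappa^{-k}\|\Phi X\|_\infty .$$

It satisfies $\|\Psi X\|_*\le\kappa\|X\|_*$ for every sweep. It does not increase when the components are composed with samplings, in particular when some are replaced by zero. It is lower semicontinuous under pointwise convergence, because each entry of $\Phi X$ depends on finitely many entries of $X$.

Write $\|Z\|_{*j}$ for its value on the tuple with $Z$ in place $j$ and zeros elsewhere. This vanishes if $Z$ has values in $\mathcal K_j$.

Call $X$ an *$M$-jump tuple* if $\|X\|_\infty\le1$ and each $X_j$ has values in $\operatorname{range}G_j$ and at most $M$ jumps. Let $\varphi(M)$ be the supremum of $\|X\|_*$ over these tuples.

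*Step 1.* We show that there is a $c>0$ such that every sequence $Z$ in $\operatorname{range}E_j$ with $Z(0)=0$ satisfies

$$\nu_a(\Pi_jZ)\ge N\quad\Longrightarrow\quad ca\,\varphi(N)\le\|Z\|_{*j}. \tag{10}$$

Let $v_i=Z(t_i')-Z(t_i)$, $i=1,\dots,N$, be increments over nonoverlapping intervals with $\|\Pi_jv_i\|\ge a$. Write $\langle u_i\rangle$ for the sequence $(0,u_1,0,u_2,\dots,0,u_N,0,0,\dots)$.

For any signs, $\langle\pm v_i\rangle=Z\circ s-Z\circ s'$ with samplings satisfying

$$s(2i)=s'(2i)=t_i',\qquad \{s(2i-1),s'(2i-1)\}=\{t_i,t_i'\},$$

and constant after $2N$. By convexity, for real $c_i$,

$$\|\langle c_iv_i\rangle\|_{*j}\le2\max_i|c_i|\,\|Z\|_{*j}. \tag{11}$$

Next let $l\ne j$ and $h\ge1$. Consider the sweep in which $l$ reads each $u_i$ once, and then reads the following zero $T$ times. From each such group of $T+1$ outputs keep the $h$th and the last. By (7), the sampled sequence tends pointwise to $\langle G_l^hu_i\rangle$ as $T\to\infty$. Hence $\|\langle G_l^hu_i\rangle\|_{*l}\le\kappa\|\langle u_i\rangle\|_{*j}$. Grouping equal adjacent factors, we get

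$$\|\langle Wu_i\rangle\|_{*l}\le C_W\|\langle u_i\rangle\|_{*j},\qquad W\in\mathcal W_{lj}. \tag{12}$$

Choose finitely many $W\in\mathcal W_{lj}$ which span the same matrix space as $\mathcal W_{lj}$. For $v\in\operatorname{range}E_j\setminus\mathcal K_j$, the map $(c_W)\mapsto\Pi_l\sum_W c_WWv$ is onto $\Pi_l\operatorname{range}G_l$, by irreducibility. It depends linearly on $\Pi_jv$. By compactness of the unit sphere of $\Pi_j\operatorname{range}E_j$, it has a right inverse of norm at most $C/\|\Pi_jv\|$.

Thus any $u_i\in\operatorname{range}G_l$ with $\|u_i\|\le1$ equals $\sum_Wc_{W,i}Wv_i$ modulo $\mathcal K_l$, with $|c_{W,i}|\le C/a$. Now (11) and (12) give $\|\langle u_i\rangle\|_{*l}\le C'\|Z\|_{*j}/a$.

Finally, a sequence with successive values $0,u_1,\dots,u_N$ is the sum of two sampled copies of $\langle u_i\rangle$, one for odd $i$ and one for even $i$. Summing over $l$ proves (10).

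*Step 2.* Suppose that the lemma fails for some $j$ and $v$. Then $\varphi(1)<\infty$ by (10). Also $\varphi(1)>0$, since otherwise all products of two sweeps vanish and $\lambda=0$.

Splitting into single jumps gives $\varphi(M)\le2M\varphi(1)$. Stopping each component after its $M$th jump gives $\varphi(2M)\le3\varphi(M)$. Thus $\psi(i)=\log_2\varphi(2^i)$ is nondecreasing with bounded increments, and $\psi(h)/h$ has a limit point $\theta\in[0,1]$ as $h\to\infty$.

Let $X^{[m,T]}$ consist of $m$ copies of $X(0),\dots,X(T)$, followed by zeros. Given a sweep $\Psi$ and an index $T'$, take $T\ge\max_{l,j} s_{lj}(T')$. Then

$$\|(\Psi X)^{[m,T']}\|_*\le\kappa\|X^{[m,T]}\|_*. \tag{13}$$

To see this, read each copy as $\Psi$ does at the times $1,\dots,T'$, and then read the following zero $T''$ times. Discard all but the last of these $T''$ outputs, and let $T''\to\infty$.

Now let $X$ be an $M$-jump tuple, let $Y=\Phi X$ with $\Phi\in\mathcal S_k$, and let $\nu_a(\Pi_lY_l)\ge N\ge1$. Choose $T'$ so that the $N$ increments lie in $[0,T']$. Applying (10) to $Y_l^{[m,T']}$, and (13) $k$ times, we obtain

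$$ca\,\varphi(mN)\le\kappa^k\varphi(2mM)\qquad\text{for all }m\ge1 .$$

Choose integers $\alpha,\beta$ with $2^\alpha\le N<2^{\alpha+1}$ and $2^{\beta-1}<2M\le2^\beta$. Taking $m=2^i$ gives

$$\log_2(ca\kappa^{-k})+\psi(i+\alpha)-\psi(i+\beta)\le0 .$$

The sum of $\psi(i+\alpha)-\psi(i+\beta)$ over $0\le i<h$ is $(\alpha-\beta)\psi(h)+O(1)$. Divide by $h$, and let $h\to\infty$ along the subsequence defining $\theta$. Since $N/M<8\cdot2^{\alpha-\beta}$, we find

$$a(N/M)^\theta\le8\kappa^k/c. \tag{14}$$

The exponent $\theta$ is independent of $X$, $\Phi$, $k$, $M$, $N$ and $a$.

*Step 3.* The definition of $B$ also gives $a\le2B^k$ and $aN/M\le2B^k$. Fix $0<\eta<1$. Let $1/p_0$, $1/p$, $1/p_1$ be the values of $(1-\eta)\theta+\eta\sigma$ at $\sigma=\frac34,\frac12,\frac14$, so that $1<p_0<p<p_1<\infty$. Geometric means of these two bounds and (14) give

$$a(N/M)^{1/p_i}\le R:=(8\kappa^k/c)^{1-\eta}(2B^k)^\eta,\qquad i=0,1 .$$

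Hence $\nu_a(\Pi_lY_l)\le M(R/a)^{p_i}$, and lemma 3.2(d) yields

$$\tau_a(\Pi_lY_l)\le CMR\min_{i=0,1}(a/R)^{1-p_i}. \tag{15}$$

Here and below $C$ is independent of $k$.

Let now $X$ be any tuple with $X_j$ in $\operatorname{range}G_j$ and $\|X\|_p<\infty$. Apply (5) to each component to write $X=\sum_mD^m$. By (6), $2^{-m-1}D^m$ is an $\bar n_m$-jump tuple, where $\sum_m2^{mp}\bar n_m\le C\|X\|_p^p$.

Choose $\xi>0$ with $(1+\xi)(p_0-1)<p-1<(1-\xi)(p_1-1)$. Put $w(t)=c'\min(t^\xi,t^{-\xi})$, with $c'>0$ so small that $\sum_m w(2^mt)\le1$ for all $t>0$. With $R_m=2^{m+1}R$, lemma 3.2(a) gives

$$\tau_a\bigl(\Pi_l(\Phi X)_l\bigr)\le\sum_m\tau_{a\,w(a/R_m)}\bigl(\Pi_l(\Phi D^m)_l\bigr).$$

Insert (15), integrate, and substitute $a=R_mt$ in the $m$th term. This gives

$$[\Pi_l(\Phi X)_l]_p^p\le C\sum_m\bar n_mR_m^p\int_0^\infty t^{p-2}\min_{i=0,1}\bigl(tw(t)\bigr)^{1-p_i}dt\le CR^p\|X\|_p^p,$$

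where the integral is finite by the choice of $\xi$.

A first sweep produces values in $\operatorname{range}G_j$, and a last sweep sees only the projections by $\Pi_l$. Every element of $\mathcal S_{k+2}$ therefore has $p$-norm at most $CB^2R$. It follows that $\lambda\le\kappa^{1-\eta}B^\eta$. Letting $\eta\to0$ contradicts $\kappa<\lambda$. □

We come to our main theorem.

**Theorem 4.3.** Consider the ANM method or the ANM–Newton method under the assumptions of section 2, and assume (7).

(a) If $\lambda<1$, there are $C,\delta_0>0$ and $q\in(0,1)$ with the following property. For every ordered schedule and all initial vectors with $\max_j\|x_j^0-x^*\|\le\delta_0$, the iterates (4) are well defined, and

$$\|x_l^k-x^*\|\le Cq^m\max_j\|x_j^0-x^*\|\qquad\text{for all } l,\ m\ge0,\ k\ge k_m .$$

In particular, $(x^*,\dots,x^*)$ is a point of attraction for every ordered schedule.

(b) Let $\lambda>1$, let $F'(x^*)$ be nonsingular, and let the multisplitting be irreducible at $x^*$. Then there are a neighborhood $\Omega$ of $x^*$ and initial vectors $x_1^0=\dots=x_L^0$ arbitrarily close to $x^*$, for each of which some ordered schedule produces an iterate $x_l^k\notin\Omega$. If the $\widehat F_l$ are affine, the iterates can be made unbounded.

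*Proof.* In the variables $z_l^k=E_l(x_l^k-x^*)$, an update reads

$$z_l^k=g_l\Bigl(\sum_jz_j^{r(j,k)}\Bigr),\qquad g_l(u)=E_l\bigl(T_l(x^*+u)-x^*\bigr)=G_lu+e_l(u).$$

We have $e_l(0)=0$, and by (3), $e_l$ has Lipschitz constant $\varepsilon\le1$ on the ball $\|u\|\le\delta$. Extend $e_l$ to $\mathbb R^n$ by composing it with the projection onto this ball, which preserves the Lipschitz constant. We study the extended iteration. The constants $C$ below depend neither on $\varepsilon$ nor on the schedule.

(a) Fix $p$ with $\lambda_p<1$. Put $\|z^k\|=\max_l\|z_l^k\|$, $k_{-1}=0$, and

$$V(k,k')^p=\sum_l\bigl[(z_l^k,\dots,z_l^{k'})\bigr]_p^p .$$

We first show that, for small $\varepsilon$, all $m\ge-1$ and all $k'\ge k_{m+1}$,

$$V(k_{m+1},k')\le C\omega,\qquad \omega:=V(k_m,k_{m+1})+\|z^{k_m}\|. \tag{16}$$

Let $X_l(1),\dots,X_l(t_l)$ be the results of the updates of processor $l$ in $(k_{m+1},k']$. Put $X_l(0)=0$, and keep $X_l$ constant after $t_l$. Let

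$$U_j=(0,z_j^{k_m},\dots,z_j^{k_{m+1}},0,0,\dots),$$

so that $[U_j]_p\le C\omega$.

By (v), processor $l$ reads from $j$ first entries of $U_j$ and then entries of $X_j$, in order. The value read in its $t$th update is therefore $U_j(\sigma_{lj}(t))+X_j(s_{lj}(t))$, for suitable samplings $\sigma_{lj}$ and $s_{lj}$. By (iv) we can take $s_{ll}(t)=(t-1)_+$. Put

$$u_l=\sum_jU_j\circ\sigma_{lj},\qquad f_l=G_lu_l+e_l\Bigl(u_l+\sum_jX_j\circ s_{lj}\Bigr).$$

Lemma 3.2 gives $\|f\|_p\le C\omega+C\varepsilon\|X\|_p$. Solving the recursion for $X_l$ gives

$$X=\Theta(\Psi X+\tilde f),\qquad \tilde f_l(t)=\sum_{i\ge0}G_l^if_l((t-i)_+),$$

where $\Psi$ is a sweep and $\Theta$ stops the $l$th component at $t_l$.

Now $\Psi\Theta$ is a sweep, $\|\Theta\|_p\le1$, and $\|X\|_p<\infty$. Since $\lambda_p<1$, iterating the last equation gives $\|X\|_p\le C\|f\|_p$. For small $\varepsilon$ we conclude that $\|X\|_p\le C\omega$. The sequence $(z_l^{k_{m+1}},\dots,z_l^{k'})$ differs from a sampled copy of $X_l$ by a sequence with at most one jump, of norm at most $\omega$. This proves (16).

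Next we show that, for small $\varepsilon$ and $m\ge0$,

$$\|z^{k_m}\|\le CV(k_m,k_{m+1}). \tag{17}$$

Every processor makes an update whose inputs and result have indices in $[k_m,k_{m+1}]$. Hence

$$\Bigl\|z_l^{k_m}-G_l\sum_jz_j^{k_m}\Bigr\|\le CV(k_m,k_{m+1})+L\varepsilon\|z^{k_m}\| .$$

It remains to see that the linear map $(z_l)\mapsto(z_l-G_l\sum_jz_j)$ is injective. If $z$ is in its kernel, the sweep $\Psi$ with $s_{lj}(t)=t$ maps tuples with limit $z$ to tuples with limit $z$. Taking $X=\sum_jX^{j,z_j}$, we get $\|z\|\le\|\Psi^kX\|_p\to0$. Thus (17) holds.

We finish with an argument of Datko's type [7]. Let $V_m=\sup_{k'}V(k_m,k')$. By (16) with $m=-1$, we have $V_0\le C\|z^0\|$. By (16), (17) and lemma 3.2(c),

$$V_{m+1}^p\le C\,V(k_m,k_{m+1})^p\le C\,(V_m^p-V_{m+1}^p).$$

Hence $V_{m+1}\le qV_m$ with $q^p=C/(1+C)$. Consequently

$$\|z^k\|\le\|z^{k_m}\|+V_m\le Cq^m\|z^0\|,\qquad k\ge k_m .$$

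For small $\delta_0$ all arguments of the $g_l$ stay in the ball, so the extended iteration is the original one. For $k\ge k_{m+1}$, the vector $x_l^k$ is computed from values with indices at least $k_m$. The stated estimate now follows from (3), after enlarging $C$.

(b) Apply lemma 4.2 with $\kappa=1$ and remove the last sweep. For each $v\in\operatorname{range}E_j$ with $\|\Pi_jv\|=1$, this gives a product of sweeps $\Phi$ and indices $l,t$ such that the linear map $Av=(\Phi X^{j,v})_l(t)$ satisfies $\|\Pi_lAv\|>3$.

Since $A=A\Pi_j$, compactness gives a finite collection of such maps and a constant $\Gamma\ge1$ with the following property. For every $j$ and $v\in\operatorname{range}E_j$, one of the maps satisfies

$$\|\Pi_lAv\|\ge3\|\Pi_jv\|,\qquad \|Av\|\le\Gamma\|\Pi_jv\| . \tag{18}$$

Since $\lambda>0$, there are $j_0$ and $v_0=E_{j_0}y_0\notin\mathcal K_{j_0}$. Enlarge $\Gamma$ so that $\|v_0\|<\Gamma\|\Pi_{j_0}v_0\|$. By (7), we may take $\varepsilon$ so small that each $g_i$ is a contraction in some norm.

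Say that an initial part of an ordered schedule *offers $v$ at $j$* if $v=z_j^{k'}-z_j^k$ with $k<k'$, and no other processor has yet read from $j$ an index greater than $k$. We claim that if $v\neq0$ is offered at $j$, and $A$ is as in (18), then the schedule can be continued so as to offer at $l$ a vector $v'$ with

$$\|v'-Av\|\le C\varepsilon\|v\|. \tag{19}$$

Start with the list $U_j=(z_j^k,z_j^{k'},z_j^{k'},\dots)$. For $i\ne j$, let $U_i$ repeat the current value of processor $i$. Thus $U-U(0)=X^{j,v}$.

We imitate the sweeps of $\Phi$ in turn, computing only the finitely many entries needed for $Av$. In each sweep the processors work one after another. Processor $i$ first updates with the inputs $U_h(0)$, $h\ne i$. It does so at least once, and until a further repetition would change its value by at most $\varepsilon\|v\|$. Call this value $U_i'(0)$. It then updates with the inputs $U_h(s_{ih}(t))$ for $t=1,2,\dots$, obtaining $U_i'(t)$.

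These updates respect (iv) and (v), and no processor has read another's new list. The lists $U'$ can therefore be used in the next sweep. The differences $X=U-U(0)$ and $Y=U'-U'(0)$ satisfy (8) with an error of at most

$$\varepsilon\Bigl(\|v\|+\|Y_i(t-1)\|+\sum_{h\ne i}\|X_h(s_{ih}(t))\|\Bigr).$$

The number of list entries involved is bounded over our finite collection, so (19) follows by induction.

Now take $\varepsilon$ with $C\varepsilon\Gamma\le1$. If $0<\|v\|\le\Gamma\|\Pi_jv\|$, then (18) and (19) give

$$\|\Pi_lv'\|\ge2\|\Pi_jv\|,\qquad \|v'\|\le(\Gamma+1)\|\Pi_jv\|\le\Gamma\|\Pi_lv'\|.$$

The construction can thus be repeated forever, and the $z^k$ are unbounded. Every imitated sweep updates all processors and reads no index preceding the previous imitated sweep. Hence (ii) and (iii) hold.

To start, note that $H_{j_0}-I=-M_{j_0}^{-1}F'(x^*)$ is nonsingular. Put $x_i^0=x^*+\eta(H_{j_0}-I)^{-1}y_0$ for all $i$, and $J_1=\{j_0\}$. This offers $v=\eta v_0+o(\eta)$ at $j_0$, and $0<\|v\|\le\Gamma\|\Pi_{j_0}v\|$ for all small $\eta>0$.

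The extended and original iterations agree as long as all iterates lie in $\Omega=\{x:\|x-x^*\|<\delta/L\}$. Some iterate must therefore leave $\Omega$. In the affine case $e_l=0$, and the two iterations always agree. □

The next lemma compares $\lambda<1$ with (2) and with the block contraction conditions of [1,9].

**Lemma 4.4.** Suppose that $P$ has norm at most $q<1$ with respect to $\max_j\|x_j\|_{(j)}$, where the $\|\cdot\|_{(j)}$ are arbitrary norms on $\mathbb R^n$. Then (7) holds and $\lambda\le q$. In particular, (2) implies (7) and $\lambda\le\rho(|P|)$.

*Proof.* Give $\operatorname{range}E_j$ the norm $\|v\|_j=\min\{\|x\|_{(j)}:E_jx=v\}$. Then $\|G_l\sum_jv_j\|_l\le q\max_j\|v_j\|_j$, which implies (7). Measure variations in these norms. From (8) and $(\max_i u_i-a)_+\le\sum_i(u_i-a)_+$ we obtain

$$[Y_l]_p^p\le q^p\Bigl([Y_l]_p^p+\sum_{j\ne l}[X_j]_p^p\Bigr).$$

Hence $\lambda_p\le q\,(L/(1-q^p))^{1/p}$, and we let $p\to\infty$. Under (2), a weighted maximum norm satisfies the hypothesis for any $q\in(\rho(|P|),1)$. □

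## 5. The Euclidean norm case

We now derive a bound on $\lambda$ which can be checked by linear matrix inequalities. It rests on the fact that $[\,\cdot\,]_2$ is nearly a Hilbert norm. For scalar sequences this phenomenon is due to Pisier and Xu [19]. We prove the vector form that we need, with explicit constants.

For $d\ge2$ put

$$N=\lceil\log_4d\rceil,\qquad c_d=\bigl((102N+32)\ln(1+2\sqrt d)\bigr)^{1/2}=O(\log d).$$

**Lemma 5.1.** Let $Z,Z_1,\dots,Z_d$ be sequences in Euclidean spaces.

(a) If $\|Z(t)-Z(t')\|^2\le\sum_i\|Z_i(t)-Z_i(t')\|^2$ for all $t,t'$, then $[Z]_2^2\le\ln(1+2\sqrt d)\sum_i[Z_i]_2^2$.

(b) If linear maps $A_1,\dots,A_d$ satisfy $\sum_i\|A_iv\|^2\le\|v\|^2$ for all $v$, then $\sum_i[A_iZ]_2^2\le(102N+32)[Z]_2^2$.

*Proof.* (a) Let $\alpha=1/(2\sqrt d)$. For $u\in\mathbb R_+^d$ put $x_i=(u_i-\alpha)_+$, so that $\|u\|\le\|x\|+\frac12$. For $0\le y_i\le1$,

$$\int_\alpha^{\alpha+1}(u_i-b)_+\,db=\int_0^1(x_i-b)_+\,db\ge x_iy_i-\tfrac12y_i^2 .$$

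If $x\neq0$, take $y=x/\|x\|$. The right-hand sides then add up to $\|x\|-\frac12\ge\|u\|-1$. After scaling, we have in all cases

$$(\|u\|-a)_+\le\sum_i\int_\alpha^{\alpha+1}(u_i-ab)_+\,db .$$

Thus $\tau_a(Z)\le\sum_i\int_\alpha^{\alpha+1}\tau_{ab}(Z_i)\,db$. Integration over $a$ produces the factor $\int_\alpha^{\alpha+1}db/b=\ln(1+2\sqrt d)$.

(b) We may assume $Z(0)=0$. A sequence $D$ with successive values $0,u_1,u_2,\dots$ satisfies $\tau_b(D)\le2\sum_h(\|u_h\|-b/2)_+$, and hence $[D]_2^2\le4\sum_h\|u_h\|^2$. For the decomposition (5), this and (6) give

$$\sum_m\sum_i[A_iD^m]_2^2\le4\sum_m\bigl(4^{m+1}n_m+4^mn_{m+1}\bigr)\le51[Z]_2^2 . \tag{20}$$

Given $a>0$, choose $m$ with $a/8<2^m\le a/4$, and write

$$Z=(Z-Z^m)+D^m+\dots+D^{m+N-1}+Z^{m+N}.$$

The increments of the first term have norm at most $a/2$. Lemma 3.2(a), the Cauchy–Schwarz inequality and (6) give

$$\begin{aligned}\sum_i\tau_a(A_iZ)&\le\sum_i\sum_{h\in\mathbb Z}\tau_{a/(2N)}(A_iD^h)+\sqrt d\,\tau_0(Z^{m+N})\\&\le\sum_i\sum_{h\in\mathbb Z}\tau_{a/(2N)}(A_iD^h)+2\sqrt d\,\tau_{2^{N-4}a}(Z).\end{aligned}$$

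Integrate over $a$, and use (20) and $2^N\ge\sqrt d$. □

For a positive semidefinite matrix $Q$, write $\|v\|_Q^2=v^{\mathrm T}Qv$.

**Theorem 5.2.** Let the assumptions of section 2 and (7) hold. Let $Q_l$ be positive definite and $Q_{lj}$, $l\ne j$, positive semidefinite. Assume that at most $d$ of the $Q_{lj}$ are nonzero for each fixed $l$, and for each fixed $j$. Suppose that, for some $\gamma>0$ and all $v_j\in\operatorname{range}E_j$,

$$\Bigl\|G_l\sum_{j\ne l}v_j\Bigr\|_{Q_l}^2\le\sum_{j\ne l}\|v_j\|_{Q_{lj}}^2,\qquad \sum_{l\ne j}\|v_j\|_{Q_{lj}}^2\le\gamma^2\|v_j\|_{Q_j}^2 . \tag{21}$$

Let $\beta=\max_l\sum_{i\ge0}\|G_l^i\|$, where the operator norms are taken on $\operatorname{range}E_l$ with the norm $\|\cdot\|_{Q_l}$. Then

$$\lambda\le c_d\beta\gamma .$$

In particular, the conclusion of theorem 4.3(a) holds if $c_d\beta\gamma<1$.

*Proof.* Let $X_j$ have values in $\operatorname{range}E_j$, let $Y=\Psi X$, and put $U_l=G_l\sum_{j\ne l}X_j\circ s_{lj}$. By (9), lemma 3.2 and lemma 5.1(a),

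$$[Q_l^{1/2}Y_l]_2^2\le\beta^2[Q_l^{1/2}U_l]_2^2\le\beta^2\ln(1+2\sqrt d)\sum_{j\ne l}[Q_{lj}^{1/2}X_j]_2^2 .$$

Sum over $l$, and apply lemma 5.1(b) on $\operatorname{range}E_j$ with the norm $\gamma\|\cdot\|_{Q_j}$. We obtain

$$\sum_l[Q_l^{1/2}Y_l]_2^2\le(c_d\beta\gamma)^2\sum_j[Q_j^{1/2}X_j]_2^2,$$

and therefore $\lambda_2\le c_d\beta\gamma$. □

For fixed $\gamma$ and a fixed pattern of neighbors, (21) is a system of linear matrix inequalities in $Q_l$ and $Q_{lj}$. In the block multisplittings of [22, section 2], with or without overlap, the new values on a block do not depend on the old values on that block. There $G_lE_l=0$, so (7) holds automatically and $\beta=1$.

## 6. An example

Take $L=d+1$ processors, numbered modulo $d+1$. Processor $l$ owns the variables $x_{l,1},\dots,x_{l,d}$, and $E_l$ is the projector onto them. Given a $d\times d$ matrix $S$ with $\|S\|_2\le\gamma$, define $H$ by

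$$\bigl((Hx)_{l,1},\dots,(Hx)_{l,d}\bigr)^{\mathrm T}=S\,(x_{l-1,1},x_{l-2,2},\dots,x_{l-d,d})^{\mathrm T}.$$

Thus each processor reads one scalar from every other processor. Let $g$ be continuously differentiable with $g(0)=0$ and $g'(0)=0$, and put

$$F(x)=x-Hx-g(x),\qquad \widehat F_l(x,y)=y-Hx-g(x),\qquad x^*=0 .$$

Then $G_l=E_lH$ and $G_lE_l=0$. The inequalities (21) hold with $Q_l=I$ and with $Q_{lj}$ equal to $\gamma^2$ times the projector onto the variable $x_{j,l-j}$. Hence $\lambda\le c_d\gamma$.

*Convergence beyond condition (2).* Let $d$ be a power of two and $S=\gamma\mathcal H/\sqrt d$, where $\mathcal H$ is a Hadamard matrix. All row sums of $|P|$ equal $\gamma\sqrt d$, so

$$\lambda\le c_d\gamma,\qquad \rho(|P|)=\gamma\sqrt d .$$

With $\gamma=1/(2c_d)$, the method converges locally for every ordered schedule, while $\rho(|P|)$ grows like $\sqrt d/\log d$.

*Divergence without order.* Keep this $S$, and let $g=0$ and $1/\sqrt d<\gamma<1$. Choose $x^0$ so that all entries of $(H-I)x^0$ equal the same $\omega>0$. Let round $0$ consist of $x^0$ and one synchronous step.

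Suppose that during some round every variable takes two values at distance at least $\omega$. In the next round let each processor make two updates for each row of $S$. In the first, it reads the larger or the smaller value of each input according to the signs in that row. In the second, it makes the opposite choices. This is possible because its inputs come from different processors.

Every variable now takes two values at distance at least $\gamma\sqrt d\,\omega$. Hence the iterates are unbounded. The schedule satisfies (i)–(iv) and has bounded delays, so condition (v) cannot be dropped from theorem 4.3(a).

*A moderate number of processors.* The constant $c_d$ is not optimized, and a direct argument separates the two models already for $d=64$. We use the following theorem of Łochowski [14]: a finite real sequence $Z$ is uniformly within $b/2$ of a sequence of total variation $\tau_b(Z)$.

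Let $u=(u_1,\dots,u_d)$ be finite real sequences and $y=\mathcal Hu/d$. Let $u'$ and $u''$ be their approximations for $b=a/6$ and $b=3a/2$. The values of $u'-u''$ lie in the cube $[-5a/6,5a/6]^d$.

For $v$ in this cube, $\|\mathcal Hv/d\|\le5a/6$. Thus at most three entries of $\mathcal Hv/d$ exceed $5a/12$ in modulus. Let $\zeta(v)$ be obtained by applying $t\mapsto\operatorname{sgn}(t)(|t|-5a/12)_+$ to each entry of $\mathcal Hv/d$. Then $\zeta$ has Lipschitz constant at most $3/d$ on the cube, in the 1-norm.

Each entry of $y$ is within $a/2$ of the corresponding entry of $\zeta(u'-u'')+\mathcal Hu''/d$. Therefore

$$\sum_i\tau_a(y_i)\le\frac3d\sum_j\bigl(\tau_{a/6}(u_j)+\tau_{3a/2}(u_j)\bigr)+\sum_j\tau_{3a/2}(u_j).$$

This inequality passes to infinite sequences, and integration gives $\sum_i[y_i]_2^2\le(\frac23+\frac{20}d)\sum_j[u_j]_2^2$. Each variable is read by exactly one processor, so

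$$\lambda\le\Bigl(\frac23+\frac{20}d\Bigr)^{1/2}\rho(|P|).$$

For $d=64$ and $1<\rho(|P|)<\sqrt{48/47}$, the linear iteration therefore converges for all ordered schedules and diverges for the schedule above.

*The logarithm is needed.* We use the classical example for triangular truncation [13]. Let

$$S_{ih}=\frac{\gamma}{\pi\,(d+\frac32-i-h)} .$$

After reversing its rows, $S/\gamma$ is a section of the unitary matrix $\bigl(1/(\pi(i-h+\frac12))\bigr)_{i,h\in\mathbb Z}$. Hence $\|S\|_2\le\gamma$. Let $S^\triangle$ be the symmetric matrix obtained by setting the entries with $i+h>d+1$ to zero.

Consider the sweep with $s_{l,l-i}(t)=0$ for $t<i$, and $s_{l,l-i}(t)=d+1-i$ for $t\ge i$. Suppose that the $(j,i)$ entry of $X_j(d+1-i)$ equals $v_i$ for all $j$ and $i$. Then the corresponding entry of the output is $(S^\triangle v)_i$. Repeating the sweep, and taking the Rayleigh quotient at $(1,\dots,1)^{\mathrm T}$, we get

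$$\lambda\ge\rho(S^\triangle)\ge\frac{\gamma}{\pi d}\sum_{m=0}^{d-1}\frac{d-m}{m+\frac12}\ge\frac\gamma\pi\ln d .$$

Thus $c_d$ in theorem 5.2 cannot be replaced by a quantity of smaller order than $\log d$.
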